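\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{\LARGE \bf Guaranteed Cost Coherent Cooling of Uncertain Linear Quantum Systems: Zolotarev Bounds and a Separation from Linear Time-Invariant Measurement Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the cooling of a linear quantum system whose positive definite quadratic Hamiltonian is constant but uncertain. The guaranteed cost is the worst-case steady state occupation of a normal mode, with no penalty on control effort. For a lossless plant with any number of modes, all reached through one actuated variable, we determine the optimal cost over directly coupled linear coherent controllers with $n$ modes. It is given by a Zolotarev number of the set of possible frequencies, within a factor of two for every $n$, and asymptotically exactly if this set is infinite. The design is explicit, and the lower bound holds at all coupling strengths. For nonzero norm bounded uncertainty, no choice of actuators or losses makes the cost decay faster than exponentially in $n$. We then make a comparison with linear time-invariant feedback from homodyne detection of white probe fields, for an oscillator with frequency in $[a,b]$. At a suitable weak heating level, and as $b/a\to\infty$, coherent controllers with $O(\log(b/a))$ modes reach any prescribed positive cost, while the best cost of such measurement-based controllers, over all orders, tends to infinity. Even without heating, they need at least a constant times $\sqrt{b/a}$ states to keep the cost bounded.
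\end{abstract}

\section{Introduction}
Feedback is a basic tool for preparing states of optical and mechanical quantum systems \cite{WM}. The Hamiltonians of these systems are rarely known exactly, and this has motivated work on robust stability \cite{PUJ} and on guaranteed cost control, with classical controllers \cite{SPJ} and with quantum controllers \cite{XPD2,XPD}.

A controller may process a measurement record, or it may be a second quantum system, in which case it is called coherent. Advantages of coherent controllers have been found for known plants \cite{HM,JNSJ,JWW}, and the effect of a wrong frequency on a particular measurement-based cooling scheme was examined in \cite{Szigeti}. These works do not determine what either class of controllers can guarantee for an uncertain plant.

Coherent controllers have been designed by $H^\infty$ and LQG methods, with field coupling \cite{JNP,NJP} and with direct coupling \cite{ZJ}. Xiang, Petersen and Dong \cite{XPD} proposed directly coupled dynamic controllers for plants with Hamiltonian uncertainty. Their conditions are sufficient and non-convex, and their numerical example gives a lower cost bound for a dynamic controller than for a static one. This leaves two questions. What is the best performance that a controller of a given order can guarantee? Does that performance require a coherent controller?

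We answer both questions for the task of cooling a plant to the ground state of its true, unknown Hamiltonian. The Hamiltonian is assumed to be constant and positive definite, all controllers are linear and time-invariant, and control effort is not penalized. The results are as follows.
\begin{itemize}
\item For every lossless plant that can be stabilized through one actuated variable, the optimal cost with $n$ controller modes lies between $\frac12 Z/(1-Z)$ and $Z/(1-Z)$. Here $Z$ is the Zolotarev number of degree $2n-1$ of the set of possible frequencies. If that set is infinite, the upper bound is asymptotically exact (Theorems \ref{th1} and \ref{th2}).
\item For the norm bounded uncertainty of \cite{XPD}, a lower bound of the same type holds with arbitrary actuators, losses and field couplings (Theorem \ref{th3}).
\item For one oscillator with a wide frequency range, feedback from white-noise probes needs exponentially more states than coherent control needs modes. With weak heating, its cost diverges whatever its order, while the coherent cost tends to zero (Theorem \ref{th4}). For a known frequency there is no such gap.
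\end{itemize}

At weak coupling, the occupation of an oscillator is fixed by the ratio of the noise spectrum at positive and negative frequency \cite{Clerk}. Suppressing one side of the spectrum is the principle behind ground state filters \cite{DCL} and zero temperature pseudomode models \cite{Lednev}, and our design uses it too. The closest quantitative results count the auxiliary modes needed to fit a prescribed bath spectrum or correlation function \cite{Huang,XLYS,impurity}. They do not bound a closed loop cost, since a controller need not be weakly coupled or imitate a given bath. Our lower bounds make neither assumption.

Section \ref{sys} describes the plant and the controller, and Section \ref{pert} describes the uncertainty. Section \ref{perf} defines the cost and gives a frequency domain formula for it. Section \ref{dyn} contains the design and the lower bounds for coherent controllers. Static and measurement-based controllers are treated in Section \ref{meas}. An example and conclusions follow in Sections \ref{ex} and \ref{concl}.

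\section{System Description}\label{sys}
We use the $(S,L,H)$ description with $S=I$. The plant has $n_P$ modes, with position and momentum operators collected in a vector $x$, and
\begin{equation}
[x,x^T]=2i\theta,\quad \theta=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\quad H=\tfrac14x^TMx .
\end{equation}
Our $M$ is twice the matrix used in \cite{XPD}, so that the free motion is $\dot x=\theta Mx$. The size of $\theta$ is determined by the context. We write $^*$ for the conjugate transpose and take $\im$ entrywise.

A quadratic Hamiltonian and a coupling $L=Nx$ to vacuum fields give an equation $dx=Ax\,dt+d\mathsf w$. Here $d\mathsf w\,d\mathsf w^T=D\,dt$ with $D=4\theta N^*N\theta^T\ge0$, and
\begin{equation}\label{PR}
A\theta+\theta A^T+\im D=0 .
\end{equation}
Conversely, any real $A$ and Hermitian $D\ge0$ satisfying (\ref{PR}) arise in this way \cite{JNP}. If $A$ is Hurwitz, then $\langle xx^T\rangle$ converges to $P+i\theta$, where $AP+PA^T+\re D=0$.

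The actuated variables are $Fx$, with $F\in\mathbb R^{r\times2n_P}$. As in \cite{XPD}, a directly coupled controller has its own variables $x_K$, a linear coupling $L_K=N_Kx_K$, and the Hamiltonian
\begin{equation}
H_K=\frac14\begin{bmatrix}Fx\\x_K\end{bmatrix}^T\begin{bmatrix}K_{11}&K_{12}\\K_{12}^T&K_{22}\end{bmatrix}\begin{bmatrix}Fx\\x_K\end{bmatrix}.
\end{equation}
The matrices $K_{ij}$ and $N_K$ are all free. Unless stated otherwise, the plant coupling is
\begin{equation}\label{LP}
L_P=\tfrac12\sqrt\sigma\,Fx,\qquad\sigma\ge0 .
\end{equation}
This represents heating by a white random force, and the plant is called \emph{lossless} if $\sigma=0$. The closed loop is
\begin{equation}\label{CL}
\begin{split}
dx&=\theta\big(Mx+F^TK_{11}Fx+F^TK_{12}x_K\big)dt+d\mathsf w_P,\\
dx_K&=\big(A_Kx_K+\theta K_{12}^TFx\big)dt+d\mathsf w_K .
\end{split}
\end{equation}
The two noises are independent, with matrices $\sigma\theta F^TF\theta^T$ and $D_K$, and $(A_K,D_K)$ is any pair satisfying (\ref{PR}).

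\section{Perturbation of the Hamiltonian}\label{pert}
The matrix $M$ is constant and belongs to a known compact set $\mathcal M$ of positive definite matrices. By Williamson's theorem, each $M$ has canonical coordinates, called normal coordinates, in which
\begin{equation}
H=\tfrac14\textstyle\sum_j\omega_j(q_j^2+p_j^2),\qquad\omega_j>0 .
\end{equation}
Let $\Omega\subset(0,\infty)$ be the compact set of all frequencies $\omega_j$ of all $M\in\mathcal M$.

The main example is the norm bounded class of \cite{XPD},
\begin{equation}\label{NB}
\mathcal M=\{M_P+E^T\Delta E:\ \Delta=\Delta^T,\ \|\Delta\|\le2/\gamma\}.
\end{equation}
For this class we assume $M_P>0$ and $0<\delta<1$, where $\delta=\frac2\gamma\|EM_P^{-1}E^T\|$. This says that $E\neq0$ and that every member of $\mathcal M$ is positive definite.

Let $v$ be a unit eigenvector for the largest eigenvalue of $EM_P^{-1}E^T$. Put $e=E^Tv$ and $M(1)=M_P-\frac2\gamma ee^T$. Taking $\Delta$ proportional to $vv^T$ and comparing determinants shows that (\ref{NB}) contains the segment
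\begin{equation}\label{seg}
M(k)=M(1)+\frac{(k-1)\,ee^T}{e^TM(1)^{-1}e},\qquad 1\le k\le\beta^2,
\end{equation}
where $\beta^2=(1+\delta)/(1-\delta)$.

The simplest case of (\ref{NB}) is the \emph{uncertain oscillator}
\begin{equation}\label{osc}
H=\tfrac14(kq^2+p^2),\quad a^2\le k\le b^2,\quad Fx=q,
\end{equation}
for which $\Omega=[a,b]$ and $\beta=b/a$.

\section{Performance Analysis}\label{perf}
Let $\bar n_j$ be the steady state occupation of the $j$th normal mode of the plant, so that $2\bar n_j+1=\frac12\langle q_j^2+p_j^2\rangle$. The \emph{guaranteed cost} of a controller is
\begin{equation}
J=\sup\bar n_j .
\end{equation}
The supremum is over $M\in\mathcal M$, the choice of normal coordinates, and $j$. We set $J=\infty$ unless the closed loop is Hurwitz for every $M\in\mathcal M$. Let $J_n$ be the infimum of $J$ over directly coupled controllers with at most $n$ modes.

For every $M$, the mean energy is at most $1+2J$ times the ground state energy, and for one mode this is the exact worst-case ratio. Thus $J$ corresponds to the quadratic cost of \cite{XPD} with the true Hamiltonian as weight, normalized by its least possible value, and with no control penalty.

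Define the response and the noise spectrum of the controller, and the closed loop susceptibility, by
\begin{align}
\Lambda(s)&=K_{11}+K_{12}(s-A_K)^{-1}\theta K_{12}^T,\nonumber\\
\Phi(\nu)&=K_{12}(i\nu-A_K)^{-1}D_K(-i\nu-A_K^T)^{-1}K_{12}^T,\nonumber\\
G(s)&=(M+F^T\Lambda(s)F+s\theta)^{-1}.
\end{align}
From now on $P$ denotes the plant block of the steady state covariance.

\begin{lemma}\label{l1}
If (\ref{CL}) is Hurwitz, then
\begin{equation}\label{spec}
P+i\theta=\frac1{2\pi}\int_{\mathbb R} G(i\nu)F^T(\Phi(\nu)+\sigma I)FG(i\nu)^*d\nu .
\end{equation}
If $r=1$, then
\begin{equation}\label{FD}
4\im\Lambda(i\nu)=\Phi(-\nu)-\Phi(\nu).
\end{equation}
\end{lemma}
\emph{Proof:} Eliminating $x_K$ from (\ref{CL}) shows that an input $\theta F^Tf$ to the plant equation produces $x=-GF^Tf$. The noises act as such an input with spectrum $\Phi+\sigma I$, which gives (\ref{spec}). By (\ref{PR}),
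\[
D_K-D_K^T=2i\big[(i\nu-A_K)\theta+\theta(i\nu-A_K)^*\big].
\]
Multiplying by $K_{12}(i\nu-A_K)^{-1}$ on the left and by its adjoint on the right gives (\ref{FD}). \hfill$\Box$

For \emph{nodes} $t_1,\dots,t_m>0$, put
\begin{equation}\label{Bc}
B(\nu)=\prod_{j=1}^m\frac{t_j-\nu}{t_j+\nu},\qquad c(\nu)=\frac{1+B(\nu)^2}{1-B(\nu)^2}.
\end{equation}
The function $B$ maps the right half plane into the unit disc, and $B(-\nu)=1/B(\nu)$. Hence $c$ is odd and positive real, and it has a Foster expansion
\begin{equation}\label{foster}
c(\nu)=\rho_0\nu+\sum_{j\ge1}\frac{\rho_j\nu}{\nu^2+\xi_j^2},\qquad\rho_j,\xi_j\ge0 .
\end{equation}
We define the Zolotarev number $Z_m$ and a related quantity $\zeta_m$ by
\begin{equation}
Z_m(\Omega)=\inf_{t_1,\dots,t_m}\max_{\Omega}B^2,\qquad\zeta_m=\frac{Z_m}{1-Z_m},
\end{equation}
so that $\inf\max_\Omega c=1+2\zeta_m(\Omega)$.

For an interval $[a,b]$ we use the following classical facts \cite{Akh}. The optimal nodes are $t_j=b\operatorname{dn}((2j-1)\mathbf K/2m)$, where $\operatorname{dn}$ and the complete elliptic integral $\mathbf K$ have modulus $\sqrt{1-a^2/b^2}$. The corresponding $B^2$ equals $Z_m$ at $m+1$ points of $[a,b]$, which the nodes separate. By \cite[Cor. 3.2]{BT},
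\begin{equation}\label{zol}
Z_m([a,b])\le4e^{-\pi^2m/\mu(a/b)},
\end{equation}
and the ratio of the two sides tends to one as $m\to\infty$. Here $\mu(t)=\frac\pi2\mathbf K(\sqrt{1-t^2})/\mathbf K(t)\le\log(4/t)$.

\section{Dynamic Coherent Controller}\label{dyn}
\subsection{Controller Design}
We say that the plant has \emph{no dark modes} if $(F,\theta M)$ is observable for every $M\in\mathcal M$. This is necessary for $J<\infty$, since an unobservable eigenvalue of $\theta M$ is imaginary and remains an eigenvalue of (\ref{CL}).

\begin{lemma}\label{l2}
Suppose that the plant has no dark modes and that $F^TF\le fM$ for all $M\in\mathcal M$. Take any $m=2n-1$ nodes, and let $\kappa=\sup_{\nu>0}\prod_j(\nu+t_j)^2/(\nu^2+t_j^2)$. Then
\begin{equation}\label{up}
2J_{rn}+1\le\big(1+\sqrt{2m\kappa f\sigma}\big)^2\max_\Omega c .
\end{equation}
\end{lemma}
\emph{Proof:} \emph{Construction.} For $\eta,\lambda>0$, let
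\begin{equation}\label{design}
\varphi(s)=\frac{\sqrt\eta\,\lambda}{s+\lambda}\prod_{j=1}^m\frac{s-it_j}{s+t_j}.
\end{equation}
The denominator is real and has degree $2n$. The observer canonical form therefore gives $\varphi=K_{12}(s-A_K)^{-1}\mathsf b$, with $K_{12}$ real, $A_K$ real and Hurwitz, and $\mathsf b\in\mathbb C^{2n}$. Put $D_K=\mathsf b\mathsf b^*$, and let $\Theta$ be the real antisymmetric solution of $A_K\Theta+\Theta A_K^T+\im D_K=0$. We use $\Theta$ in place of $\theta$ for the controller variables, which does not affect Lemma \ref{l1}. We choose $K_{11}$ so that $\Lambda(0)=0$, and attach one copy of this controller to each row of $F$. Below, $\Lambda$, $\Phi$ and $K_{11}$ are the scalars belonging to one copy.

If $\Theta$ is nonsingular, a real change of $x_K$ turns it into $\theta$, so the controller is admissible. Otherwise, add $t\theta$ to $\Theta$ and $t[2\|A_K\|I-i(A_K\theta+\theta A_K^T)]$ to $D_K$. This gives an admissible controller for all small $t>0$. As $\mathcal M$ is compact, stability persists and $P$ converges uniformly as $t\to0$. It is thus enough to analyze $t=0$.

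\emph{The response.} We have $\Phi(\nu)=|\varphi(i\nu)|^2=B(\nu)^2\Phi(-\nu)$. Let $\Phi_e$ be the even part of $\Phi$. By (\ref{FD}),
\begin{equation}\label{even}
\im\Lambda(i\nu)=\tfrac14\Phi(-\nu)(1-B^2),\quad\Phi_e=2c\im\Lambda(i\nu).
\end{equation}
Using $1-B^2\le\sum_j4\nu t_j/(\nu+t_j)^2$, we get
\begin{equation}\label{imL}
0<\frac{\im\Lambda(i\nu)}\nu\le\eta\kappa\sum_j\frac{t_j}{(\nu+t_j)^2},\qquad\nu>0 .
\end{equation}
Every real, stable, strictly proper rational function $g$ satisfies the dispersion relation
\begin{equation}\label{disp}
g(\xi)=-\frac1\pi\int_{\mathbb R}\frac{\nu\im g(i\nu)}{\nu^2+\xi^2}\,d\nu,\qquad\xi\ge0 .
\end{equation}
Applied to $K_{11}-\Lambda$, it shows that $\Lambda$ increases on $[0,\infty)$ and that
\begin{equation}\label{Lreal}
0\le\Lambda(\xi)\le K_{11}\le m\kappa\eta .
\end{equation}

\emph{Stability.} The function $\Lambda(s)/s$ is stable and strictly proper. By (\ref{imL}), it has positive real part for $\re s\ge0$, $s\ne0$. A closed loop eigenvalue with $\re s\ge0$ gives $(M+\Lambda(s)F^TF+s\theta)v=0$ for some $v\ne0$, and $s\neq0$ because $M>0$. Multiply by $v^*/s$ and take real parts. Since $v^*\theta v$ is imaginary,
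\[
\re(1/s)\,v^*Mv+\re(\Lambda(s)/s)\,|Fv|^2=0 .
\]
Hence $Fv=0$ and $\theta Mv=sv$, which is a dark mode. So the closed loop is Hurwitz.

\emph{The cost for $\sigma=0$.} Work in normal coordinates, let $v$ be a coordinate vector of a mode of frequency $\omega$, and put $g=v^TGv$. On the imaginary axis, $G^{-1}-(G^*)^{-1}=2i(\im\Lambda)F^TF$. It follows that $|v^TGF^T|^2\im\Lambda=-\im g$. Since $|v^TGF^T|^2$ is even in $\nu$, equations (\ref{spec}), (\ref{even}), (\ref{foster}) and (\ref{disp}) give
\begin{equation}\label{mats}
\begin{split}
v^TPv&=-\frac1\pi\int_{\mathbb R}c(\nu)\im g(i\nu)\,d\nu\\
&=\rho_0\lim_{\xi\to\infty}\xi^2g(\xi)+\sum_{j\ge1}\rho_jg(\xi_j).
\end{split}
\end{equation}
The first term is obtained by monotone convergence. This is a finite analogue of the Matsubara sum for a damped oscillator \cite{Weiss}.

Let $M_\xi=M+\Lambda(\xi)F^TF$ and $\epsilon=m\kappa f\eta$. By (\ref{Lreal}), $M\le M_\xi\le(1+\epsilon)M$. The symmetric part of $G(\xi)$ is
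\[
(M_\xi+\xi^2\theta^TM_\xi^{-1}\theta)^{-1}\le(1+\epsilon)(M+\xi^2\theta^TM^{-1}\theta)^{-1}.
\]
Hence $g(\xi)\le(1+\epsilon)\omega/(\omega^2+\xi^2)$, and (\ref{mats}) gives $v^TPv\le(1+\epsilon)c(\omega)$. Letting $\eta\to0$ proves (\ref{up}) for $\sigma=0$.

\emph{The cost for $\sigma>0$.} With $s_j=2\nu t_j/(\nu^2+t_j^2)$, we have $\prod(1+s_j)+\prod(1-s_j)\ge2$. Thus $\Phi_e\ge\eta/2$ for $|\nu|\le\lambda$. This range of (\ref{spec}) contributes at most $(1+2\sigma/\eta)(1+\epsilon)c(\omega)$ to $v^TPv$.

For the remaining range, note that $\Lambda(s)-\Lambda(-s)=h(s)\lambda^2/(\lambda^2-s^2)$, where $h$ is strictly proper and independent of $\lambda$. The function $\Lambda-K_{11}$ is the sum of the principal parts of this expression at the points $-t_j$ and $-\lambda$. The former converge as $\lambda\to\infty$, and the latter is $\lambda h(-\lambda)/(2(s+\lambda))$. So $\Lambda$, like $\Phi$, is bounded on the frequency axis uniformly in large $\lambda$. Then $\|G(i\nu)\|=O(1/|\nu|)$ for $|\nu|>\lambda$, and this range contributes $O(1/\lambda)$ uniformly on $\mathcal M$. Let $\lambda\to\infty$ and minimize over $\eta$. \hfill$\Box$

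Taking the infimum over the nodes gives our first result.

\begin{theorem}\label{th1}
For a lossless plant with $r$ actuated variables and no dark modes, $J_{rn}\le\zeta_{2n-1}(\Omega)$ for all $n\ge1$.
\end{theorem}

This bound depends neither on the number of plant modes nor on the spacing of their frequencies.

\subsection{Optimality for One Actuated Variable}
\begin{theorem}\label{th2}
For a lossless plant with $r=1$ and no dark modes, and for all $n\ge1$,
\begin{equation}\label{main}
\tfrac12\,\zeta_{2n-1}(\Omega)\le J_n\le\zeta_{2n-1}(\Omega).
\end{equation}
If $\Omega$ is infinite, then $J_n/Z_{2n-1}(\Omega)\to1$ as $n\to\infty$. In particular, if $\Omega=[a,b]$ with $a<b$, then
\begin{equation}
J_n=(4+o(1))\exp\Big(-\frac{\pi^2(2n-1)}{\mu(a/b)}\Big).
\end{equation}
\end{theorem}
\emph{Proof:} The upper bound is Theorem \ref{th1}. Consider any controller with at most $n$ modes and $J<\infty$, and let $m=2n-1$. We have $\Phi(\nu)=\Pi(\nu)/|\det(i\nu-A_K)|^2$, where $\Pi\ge0$ is a polynomial of degree at most $2m$. It is nonzero by (\ref{spec}). So $\Pi$ is a positive multiple of a product of at most $m$ factors $|\nu-z_j|^2$. Take the nonzero $|z_j|$ as nodes, and add arbitrary nodes until there are $m$. The triangle inequality gives
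\begin{equation}\label{XB}
X(\nu):=\Pi(\nu)/\Pi(-\nu)\ge B(\nu)^2,\qquad\nu>0 .
\end{equation}
The nodes do not depend on $M$.

Fix $M$ and a normal mode with frequency $\omega$, occupation $\bar n$ and annihilation operator $v^Tx$. Then $v^T\theta M=-i\omega v^T$, and therefore
\[
v^T(M+s\theta)^{-1}=\frac{-v^T\theta}{s+i\omega},\quad v^*(M+s\theta)^{-1}=\frac{-v^*\theta}{s-i\omega}.
\]
Since $r=1$, the vector $GF^T$ is $(M+s\theta)^{-1}F^T$ multiplied by a scalar real rational function. Also $\bar n=v^*(P+i\theta)v$ and $\bar n+1=v^T(P+i\theta)\bar v$. Hence (\ref{spec}) gives
\[
\bar n=\int_{\mathbb R}\frac{\Pi(\nu)\varrho(\nu)}{(\nu-\omega)^2}d\nu,\qquad\bar n+1=\int_{\mathbb R}\frac{\Pi(\nu)\varrho(\nu)}{(\nu+\omega)^2}d\nu,
\]
with the same even function $\varrho\ge0$ in both integrals. The effect of the feedback loop is contained entirely in $\varrho$.

On $(0,\infty)$, put $Y=(\nu-\omega)^2/(\nu+\omega)^2$ and $d\mathsf m=\Pi(-\nu)\varrho(\nu)(\nu-\omega)^{-2}d\nu$. Then $\bar n=\int(X+Y)\,d\mathsf m$ and $\bar n+1=\int(1+XY)\,d\mathsf m$. Adding and subtracting, we obtain
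\[
\int(1+X)(1+Y)\,d\mathsf m=(2\bar n+1)\int(1-X)(1-Y)\,d\mathsf m .
\]
So there is a $\nu>0$ with $(1+X)(1+Y)\le(2\bar n+1)(1-X)(1-Y)$. At this point $X<1$, and (\ref{XB}) gives
\begin{equation}\label{key}
c(\nu)\cosh\log(\nu/\omega)\le2J+1 .
\end{equation}

Now $c(\nu)=\cosh d_1$, where $d_1$ is the hyperbolic distance from $0$ to $B(\nu)$ in the disc. Also $d_2=|\log(\nu/\omega)|$ is the hyperbolic distance from $\nu$ to $\omega$ in the half plane. By the Schwarz--Pick lemma,
\[
c(\omega)\le\cosh(d_1+d_2)\le2\cosh d_1\cosh d_2-1\le4J+1 .
\]
This holds for all $\omega\in\Omega$, so $\zeta_m(\Omega)\le2J$. This proves (\ref{main}).

Let $\Omega$ be infinite. Then $J_n>0$, and $J_n\to0$ by (\ref{zol}). Choose controllers with costs $J'_n\le(1+1/n)J_n$, and let $B_n$ be the corresponding products. They are bounded by one in the half plane, and $B_n^2\le2J'_n$ on $\Omega$, which has an accumulation point. By Vitali's theorem, $B_n$ and its derivative tend to zero locally uniformly. For $\omega\in\Omega$, the point in (\ref{key}) satisfies $B_n(\nu)^2\le J'_n$ and $|\log(\nu/\omega)|\le2\sqrt{J'_n}$. Hence $|B_n(\omega)|\le(1+o(1))\sqrt{J'_n}$ uniformly on $\Omega$, and $Z_{2n-1}(\Omega)\le(1+o(1))J_n$. \hfill$\Box$

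\subsection{Arbitrary Actuation and Losses}
We now allow any $F$, any linear plant coupling $L_P$, and field couplings between plant and controller as in \cite{JNP}. We only use that the closed loop is a linear quantum system in which $M$ appears solely through the drift term $\theta Mx$. The obstruction is that its steady state is rational in the uncertain parameter, whereas the ground state energy is not.

\begin{theorem}\label{th3}
Let $\mathcal M$ be the class (\ref{NB}), with $M_P>0$ and $0<\delta<1$. Let $\omega_1\le\dots\le\omega_{n_P}$ be the frequencies of $M(1)$ in (\ref{seg}). For any actuators and linear field couplings, every linear coherent controller with $n\ge0$ modes has
\begin{equation}
J\ge\frac{\omega_1}{\omega_1+\dots+\omega_{n_P}}\;\zeta_{2(n+n_P)+1}([1,\beta]).
\end{equation}
\end{theorem}
\emph{Proof:} Assume $J<\infty$ and put $m=2(n+n_P)+1$. Along (\ref{seg}) the closed loop drift changes by a rank one matrix. The Lyapunov operator on symmetric matrices therefore changes by $k-1$ times an operator of rank at most $m-1$. Its determinant $Q(k)$ and its minors have degree at most $m-1$, and $Q\ne0$ on $[1,\beta^2]$ by stability. Let $R(k)$ be twice the mean plant energy. By Cramer's rule, $QR$ is a polynomial of degree at most $m$. If $\mathcal E(k)$ is the sum of the frequencies of $M(k)$, then
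\begin{equation}\label{RE}
0\le R-\mathcal E\le2J\mathcal E\quad\text{on }[1,\beta^2].
\end{equation}

We use an alternation argument in the manner of de la Vall\'ee Poussin. Let $B$ and $c$ be optimal for $Z_m([1,\beta])$. There are points $k_0<\dots<k_{2m}$ in $[1,\beta^2]$ such that $c(\sqrt{k_i})$ equals $1+2\zeta_m$ for even $i$ and $1$ for odd $i$. Let $\mathcal D(h)$ be the divided difference of $Q^2h$ at these points. Then
\[
\mathcal D(h)=\textstyle\sum_i(-1)^i\lambda_ih(k_i),\qquad\lambda_i>0 .
\]
The divided difference vanishes on polynomials of degree below $2m$. So $\mathcal D$ annihilates $R$ and all affine functions, and
\begin{equation}\label{Dpos}
\mathcal D\Big(\frac1{k+t}\Big)=\frac{Q(-t)^2}{\prod_i(k_i+t)}\ge0,\qquad t\ge0 .
\end{equation}
By (\ref{foster}) and (\ref{Dpos}), $\mathcal D(\sqrt k\,c(\sqrt k))\le0$. Writing $\Sigma=\sum_{i\ \rm even}\lambda_i\sqrt{k_i}$, we obtain
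\begin{equation}\label{Dsqrt}
-\mathcal D(\sqrt k)\ge\mathcal D\big(\sqrt k\,c(\sqrt k)-\sqrt k\big)=2\zeta_m\Sigma .
\end{equation}

We next compare $\mathcal E$ with a square root. In normal coordinates for $M(1)$, the ratio of $e^T(M(1)+\xi\theta)^{-1}e$ to $e^TM(1)^{-1}e$ is a convex combination of the numbers $1/(1+\xi^2/\omega_j^2)$. Write it as $1/(1+t(\xi))$, where $\xi^2/\omega_{n_P}^2\le t(\xi)\le\xi^2/\omega_1^2$. Then
\[
\frac{\det(M(k)+\xi\theta)}{\det(M(1)+\xi\theta)}=\frac{k+t(\xi)}{1+t(\xi)} .
\]
For any $M>0$, $\det(M+\xi\theta)$ is the product of $\omega^2+\xi^2$ over its frequencies. Moreover $\int_0^\infty\log\frac{\omega^2+\xi^2}{\omega'^2+\xi^2}d\xi=\pi(\omega-\omega')$. With $h_t(k)=\log\frac{k+t}{1+t}$, it follows that
\begin{align*}
\mathcal E(k)-\mathcal E(1)&=\frac1\pi\int_0^\infty h_{t(\xi)}(k)\,d\xi,\\
\omega(\sqrt k-1)&=\frac1\pi\int_0^\infty h_{\xi^2/\omega^2}(k)\,d\xi .
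\end{align*}
For $k\ge1$, $h_t(k)$ is nonincreasing in $t$. Hence $\mathcal E(k)\le\mathcal E(1)+\omega_{n_P}(\sqrt k-1)\le\mathcal E(1)\sqrt k$. By (\ref{Dpos}), $\mathcal D(h_t)$ is nondecreasing in $t$. Hence $\mathcal D(\mathcal E)\le\omega_1\mathcal D(\sqrt k)$. Combining these with (\ref{RE}) and (\ref{Dsqrt}) gives
\[
2\omega_1\zeta_m\Sigma\le\mathcal D(R-\mathcal E)\le2J\mathcal E(1)\Sigma,
\]
which is the claim. \hfill$\Box$

\begin{remark}
For a lossless plant in the class (\ref{NB}) with no dark modes, Theorems \ref{th1} and \ref{th3} place $J_n$ between two decaying exponentials in $n$. For the oscillator (\ref{osc}), Theorem \ref{th3} reads $J\ge\zeta_{2n+3}([a,b])$. This is the upper bound of Theorem \ref{th1} for $n+2$ modes. Thus full actuation, engineered losses and field couplings together save at most two modes.
\end{remark}

\section{Static and Measurement-Based Controllers}\label{meas}
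This section concerns the oscillator (\ref{osc}) with heating (\ref{LP}). We write $e_1,e_2$ for the coordinate vectors of $\mathbb R^2$.

A \emph{measurement-based controller} adds a static Hamiltonian $\frac14x^TK_0x$. It couples the plant to finitely many vacuum fields through $L=\frac12Cx$, with $C$ real, and detects the outputs by homodyning. It then displaces both $q$ and $p$. The standard model \cite{WM} is
\begin{equation}\label{MB}
\begin{split}
dx&=\theta(M+K_0)x\,dt+\theta C^Tdv'+du,\\
dy&=Cx\,dt+dv .
\end{split}
\end{equation}
For symmetrized second moments, $v$ and $v'$ are independent standard Wiener processes. The map from $dy$ to $du$ is a classical linear time-invariant system with $d$ states and proper transfer function $\theta Y(s)$, which may be unstable. One row of $C$ is $\sqrt\sigma e_1^T$, so the controller may even detect the field that heats the plant.

This model covers every linear coupling. Indeed, a channel $L=\frac12(g+ih)^Tx$, with $g,h$ real, contributes
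\[
\tfrac12\theta(gh^T+hg^T)x\,dt+\theta g\,dv'-\theta h\,dy
\]
to $dx$, where $dy=g^Tx\,dt+dv$. Therefore the static coherent controllers of \cite{XPD}, with arbitrary plant losses, are included with $d=0$. Heterodyne and inefficient detection are included by splitting channels. If $k$ is known, strong damping through the annihilation operator makes the cost arbitrarily small with $d=0$.

\subsection{Reduction to a Scalar Inequality}
\begin{lemma}\label{l3}
Fix $\Gamma\ge1$ and let $b/a$ be sufficiently large in terms of $\Gamma$. Suppose that a measurement-based controller has $2J+1\le\Gamma$. Then there are a real rational function $\phi$ of degree at most $d+2$ and numbers $\alpha_j=u_j+iw_j$, $j=0,1$, with the following properties.

(a) $w_0\ge\sigma$, $w_1\ge0$ and $w_0+w_1>0$.

(b) $\phi$ takes no value in $[a^2,b^2]$ on $\re s>0$. Put
\begin{align*}
\phi_0&=u_0-u_1s^2,&\chi&=\phi-\phi_0,\\
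w&=w_0-w_1s^2,&W&=w_0+w_1|s|^2 .
\end{align*}
For $\re s>0$ and $k\in[a^2,b^2]$,
\begin{equation}\label{star}
\re s\;\frac{|\chi|^2+|w|^2}{|k-\phi|^2}\le\frac{2\Gamma W}{\sqrt k},
\end{equation}
where the fraction on the left equals one at a pole of $\phi$.

(c) $\alpha_0=O(a^2)$, and $\alpha_1$ lies in a compact subset of $\mathbb C\setminus(-\infty,0]$. The constant and the subset depend only on $\Gamma$.
\end{lemma}
\emph{Proof:} Let $G=(M+K_0+s\theta+YC)^{-1}$, so that $x=-G(Y\dot v+C^T\dot v')$. The closed loop maps $G$ and $GY$ are real, stable and strictly proper. With $T=G(Y+iC^T)$ and the $H_2$ norm, the cost bound gives
\begin{equation}\label{qp}
\begin{split}
\|e_1^TT\|^2&=\langle q^2\rangle\le2\Gamma/\sqrt k,\\
\|e_2^TT\|^2&=\langle p^2\rangle\le2\Gamma\sqrt k .
\end{split}
\end{equation}
We also have $TC=I-GN$, where
\[
N=M+K_0+s\theta-iC^TC=\begin{bmatrix}k+n_1&n_2+s\\n_2-s&n_3\end{bmatrix}
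\]
and the complex numbers $n_j$ do not depend on $k$ or $s$.

Suppose that $G_{11}\equiv0$ for some $k$. By the resolvent identity, the first row of $G$, and hence $\langle q^2\rangle$, is then independent of $k$. Together with (\ref{qp}) and $\langle q^2\rangle\langle p^2\rangle\ge1$, this gives $b/a\le4\Gamma^2$, which is excluded. It follows also that $n_3\ne0$, since $n_3=0$ implies $Ce_2=0$, $(G^{-1})_{22}=0$ and $G_{11}\equiv0$. Thus $G_{11}=1/(k-\phi)$, where $\phi$ is independent of $k$ and has degree at most $d+2$. By stability, $\phi\ne k$ on $\re s>0$.

Let $\xi=(1,\xi_2)^T$ with $\xi_2=(s-n_2)/n_3$. Then $N\xi=(k-\phi_+)e_1$, where
\[
\phi_+=\alpha_0-\alpha_1s^2,\quad\alpha_1=1/n_3,\quad\alpha_0=\alpha_1n_2^2-n_1 .
\]
Taking the imaginary part of $\xi^*N\xi$ gives
\begin{equation}\label{Cxi}
|C\xi|^2=\im\phi_++2\re s\,\im\xi_2 .
\end{equation}
In particular, $w_0+w_1\nu^2=|C\xi(i\nu)|^2\ge\sigma$. If $w_0=w_1=0$, then $C=0$, and the closed loop contains the eigenvalues of the traceless matrix $\theta(M+K_0)$. This contradicts stability, so (a) holds.

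Let $\varpi=\sqrt{w_0}+\sqrt{w_1}\,s$. It satisfies $W\le|\varpi|^2\le2W$ on $\re s\ge0$. The rational function
\[
f=\frac{e_1^TTC\xi}{\varpi}=\frac{\phi_+-\phi}{\varpi(k-\phi)}=\frac{iw-\chi}{\varpi(k-\phi)}
\]
is analytic on $\re s>0$, and $|f|\le|e_1^TT|$ on the imaginary axis. So $f\in H_2$ and $2\re s\,|f(s)|^2\le\|f\|^2\le2\Gamma/\sqrt k$. Averaging this inequality at $s$ and $\bar s$ gives (b).

For $k\ne u_0$, the equation $\phi_+(s)=k$ has no root on the imaginary axis, so it has a root with $\re s>0$. At that root $TC\xi=\xi$. The pointwise $H_2$ bound and (\ref{Cxi}) give
\[
1\le\langle q^2\rangle\im\xi_2,\qquad|\xi_2|^2\le\langle p^2\rangle\im\xi_2 .
\]
Hence $z_k=\xi_2/\sqrt k$ lies in the compact set $\mathcal K=\{z:\im z\ge1/(2\Gamma),\ |z|\le2\Gamma\}$. The equation $\xi^TN\xi=0$ reads
\begin{equation}\label{quad}
\alpha_1n_1+2\alpha_1n_2\sqrt k\,z_k+\alpha_1k=-kz_k^2 .
\end{equation}
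By taking a limit, a solution $z_k\in\mathcal K$ also exists if $k=u_0$.

Use (\ref{quad}) at $\sqrt k=a,Ra,R^2a$ as a linear system for $\alpha_1n_1/a^2$, $2\alpha_1n_2/a$ and $\alpha_1$. Its determinant is $R^5z_{R^2a^2}+O(\Gamma R^4)$, which has modulus at least one for a suitable $R=R(\Gamma)$. So $\alpha_1n_1=O(a^2)$ and $\alpha_1n_2=O(a)$. Taking $k=b^2$ now gives $\alpha_1=-z_{b^2}^2+O(a/b)$. Since $-z^2\notin(-\infty,0]$ for $z\in\mathcal K$, part (c) follows. \hfill$\Box$

\subsection{Comparison with Coherent Controllers}
The obstruction in the next theorem is related to Bode's gain--phase relation \cite{Bode}. With a white probe, efficient cooling needs both a prescribed gain and a phase lead across the whole band. A causal controller can provide both only by having a very large gain outside the band.

\begin{theorem}\label{th4}
Consider the oscillator (\ref{osc}) with heating $\sigma\ge0$.

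(i) For each $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. If $b/a\ge2$ and $\sigma\le a^2/(C_\epsilon\log(b/a))$, then some directly coupled coherent controller with at most $C_\epsilon\log(b/a)$ modes has $J\le\epsilon$.

(ii) For each $\bar J<\infty$ there is a constant $c_0>0$ with the following property. If $b/a\ge1/c_0$ and a measurement-based controller (\ref{MB}) with $d$ states has $J\le\bar J$, then
\begin{equation}
d\ge c_0\sqrt{b/a}\quad\text{and}\quad\sigma\le a^2e^{-c_0\sqrt{b/a}} .
\end{equation}

In particular, let $\sigma=a^2/\log^2(b/a)$ and $b/a\to\infty$. Then the infimum of $J$ over coherent controllers tends to zero, while its infimum over the controllers (\ref{MB}) of all orders tends to infinity.
\end{theorem}
\emph{Proof:} (i) Take an integer $l\ge1$ and the nodes $t_j=a\exp((j-1)/l)$, $1\le j\le m$, where $m$ is the least odd integer with $\log(t_m/b)\ge1$. Then $m\le l(1+\log(b/a))+3$. For $\omega\in[a,b]$, at least $l$ nodes satisfy $0\le\log(t_j/\omega)\le1$. So $|B(\omega)|\le\tanh^l(1/2)\le2^{-l}$. Also
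\[
\log\kappa\le\sup_{\nu>0}\textstyle\sum_j\operatorname{sech}\log(\nu/t_j)\le1+\pi l .
\]
Apply Lemma \ref{l2} with $f=a^{-2}$, choosing first $l$ and then $C_\epsilon$ large.

(ii) Let $\Gamma=2\bar J+1$. Rescaling time, $q$ and $p$ preserves $J$, $d$, $b/a$ and $\sigma/a^2$. We may therefore take $ab=1$, so that $b=\sqrt{b/a}$. If the claim is false, there is a sequence of plants and controllers with $b\to\infty$, $2J+1\le\Gamma$ and
\begin{equation}\label{contra}
\min\{d,\log^+(1/\sigma)\}=o(b).
\end{equation}
All limits below are along subsequences. By Lemma \ref{l3}, $\alpha_0\to0$ and $\alpha_1\to\alpha$, where either $\im\alpha>0$ or $\alpha>0$.

\emph{Case 1: $\im\alpha>0$.} The functions $\phi$ eventually omit $[\frac12,2]$. By Montel's theorem they converge on $\re s>0$, locally uniformly in the spherical metric, to a function $\phi_\infty$. Inequality (\ref{star}) passes to the limit for every $k>0$. Taking $k$ large shows that $\phi_\infty$ is finite everywhere. So for some $c_1>0$,
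\begin{equation}\label{lim}
c_1\re s\,(|\phi_\infty|^2+|s|^4)\le|s|^2|k-\phi_\infty|^2/\sqrt k
\end{equation}
for all $k>0$.

It follows that $\phi_\infty$ omits $[0,\infty)$. Thus $h=\sqrt{-\phi_\infty}$ maps the right half plane into itself and is positive on $(0,\infty)$. For real $s$, the choice $k=h(s)^2$ gives $c_1s^3\le4h(s)^3$. The Herglotz representation therefore gives $h(Rs)/R\to\varkappa s$ as $R\to\infty$, with $\varkappa>0$.

The family of inequalities (\ref{lim}) is invariant under replacing $\phi_\infty(s)$ by $\phi_\infty(Rs)/R^2$. Hence it holds for the function $-\varkappa^2s^2$. Take $k=\varkappa^2$ and $s=i+t$ with $t\downarrow0$. The left side is at least $c_1t$ and the right side is $O(t^2)$, a contradiction.

\emph{Case 2: $\alpha>0$.} Now $u_1\to\alpha$ and $w_1\to0$. Let $C_1=4\Gamma/\sqrt\alpha$ and $\tau_1=16C_1$. Choose $\tau_0\in(0,\tau_1)$ so that
\[
c_2:=\sqrt{\tau_0/(2C_1)}-4\alpha\tau_0>0 .
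\]
We work in the half annulus $\re s>0$, $A_0a\le|s|\le b/A_0$, and define
\[
\tau=\frac{|s|\re s}{W},\quad k_s=u_0+u_1|s|^2,\quad I_s=[\tfrac12k_s,\tfrac32k_s].
\]
Fix $A_0$ large and go far along the sequence. Since $\alpha_0=O(a^2)$, we then have $0<u_1\le2\alpha$, $k_s\ge\alpha|s|^2/2$ and $I_s\subset[a^2,b^2]$. Moreover, $W/|s|^2$ is uniformly below any prescribed positive constant. As $\cos\arg s=\tau W/|s|^2$, points with $\tau\le\tau_1$ have argument close to $\pm\pi/2$. Direct calculation gives
\begin{equation}\label{phi0}
\begin{split}
|k_s-\phi_0|&=2u_1\tau W,\\
\im\phi_0&=-2u_1\tau W\sin\arg s,
\end{split}
\end{equation}
and (\ref{star}) gives
\begin{equation}\label{star2}
\tau\,\frac{|\chi|^2+|w|^2}{|k-\phi|^2}\le C_1,\qquad k\in I_s .
\end{equation}

\emph{Step 1: the region $\tau\ge\tau_1$.} Here (\ref{star2}) shows that $\phi$ has no poles and that $|\chi|\le\frac14|k_s-\phi|$. Hence $|\chi|\le\frac23u_1\tau W$. By (\ref{phi0}), on the curve $\tau=\tau_1$ in the first quadrant we have $\im\phi<0$ and $|\phi-k_s|\le6\alpha\tau_1W$.

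\emph{Step 2: the region $\tau_0\le\tau\le\tau_1$.} In the first quadrant, follow a circle $|s|=\text{const}$ from $\tau_1$ down to $\tau_0$. This arc has hyperbolic length at most $2\log(\tau_1/\tau_0)$. The function $\phi$ maps the half plane into $\hat{\mathbb C}\setminus I_s$. In the disc $|z-k_s|\le k_s/4$, the hyperbolic density of that domain is at least $1/(3|z-k_s|)$. This follows from Koebe's estimate after an endpoint of $I_s$ is sent to infinity. As long as $\phi$ remains in the disc, the Schwarz--Pick lemma gives
\[
|\phi-k_s|\le6\alpha\tau_1(\tau_1/\tau_0)^6W .
\]
Since $W/|s|^2$ is small, $\phi$ never reaches the edge of the disc. Nor can it cross the real diameter, which lies in $I_s$. So along the arc, $\im\phi<0$ and $|\chi|\le C_2W$, where $C_2$ depends only on $\Gamma$ and $\alpha$.

At $\tau=\tau_0$, apply (\ref{star2}) with $k=\re\phi$. Here $\re s^2\le0$, so $|w|^2\ge W^2/2$. We obtain $\im\phi\le-W\sqrt{\tau_0/(2C_1)}$. With (\ref{phi0}), this gives
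\begin{equation}\label{sign}
\im\chi\le-c_2W\quad\text{where }\tau=\tau_0,\ \im s>0 .
\end{equation}

\emph{Step 3: a bound in the middle of the band.} Let $\mathcal R$ be the part of the half annulus where $\tau\ge\tau_0$. Put $\psi=\chi/(\sqrt{w_0}+\sqrt{w_1}s)^2$. By Steps 1 and 2 and conjugate symmetry, $\psi$ is analytic on $\mathcal R$, and $|\psi|\le C_2$ on the two curves $\tau=\tau_0$.

We claim that there are radii $\varrho_1\in[A_0a,3A_0a]$ and $\varrho_2\in[b/(3A_0),b/A_0]$, and a number $0\le\ell=o(b)$, such that
\begin{equation}\label{arcs}
\log(|\psi|/C_2)\le\ell\quad\text{on }\mathcal R\cap\{|s|=\varrho_j\},\ j=1,2 .
\end{equation}
We use (\ref{contra}). Steps 1 and 2 give $|\chi|=O(|s|^2)$ on $\mathcal R$, and $W\ge\sigma$. So $|\psi|=O(b^2/\sigma)$, which proves the claim if $\log^+(1/\sigma)=o(b)$.

Suppose instead that $d=o(b)$. The function $\psi$ is nonzero by (\ref{sign}), and it has at most $2(d+6)$ finite zeros and poles $z$. The oscillation of $\log|\psi|$ on the circle $|s|=\varrho$ is at most
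\[
\sum_z\log\frac{\varrho+|z|}{\big|\varrho-|z|\big|}.
\]
Each term has integral at most $\pi^2/2$ with respect to $d\varrho/\varrho$ on $(0,\infty)$. Each of the two intervals therefore contains a radius with oscillation at most $\pi^2(d+6)$. These circles meet the curves $\tau=\tau_0$, and the claim follows.

The function
\[
U(s)=\tfrac4\pi\re\big[\arctan(s/\varrho_2)+\arctan(\varrho_1/s)\big]
\]
is positive and harmonic on $\re s>0$, and it is at least one on both arcs. By the maximum principle, $\log(|\psi|/C_2)\le\ell U$ in the part of $\mathcal R$ between the arcs. Fix $R>1$. On $1/R\le|s|\le R$ we have $U=O(1/b)$, so $\ell U\to0$. Hence, eventually,
\begin{equation}\label{mid}
|\chi|\le4C_2W\quad\text{on }\mathcal R\cap\{1/R\le|s|\le R\}.
\end{equation}

\emph{Step 4: a contour integral.} If $w_0\ge w_1$, consider $g=\chi/w_0$ on $\mathcal R\cap\{1/R\le|s|\le1\}$. Otherwise, consider $g=-\chi/(w_1s^2)$ on $\mathcal R\cap\{1\le|s|\le R\}$. In both cases $|g|\le8C_2$ by (\ref{mid}).

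On the upper boundary curve, $\cos\arg s=\tau_0(w_0/|s|^2+w_1)$ is monotone in $|s|$ and tends to zero uniformly. So $\arg s$ has total variation $o(1)$ there, and (\ref{sign}) gives $\im g\le-c_2+o(1)$.

The integral of $g(s)\,ds/s$ around the boundary is zero. The two arcs contribute at most $16\pi C_2$ in modulus. By conjugate symmetry, the two curves together contribute at least $2c_2\log R-o(1)$ in modulus. Thus $c_2\log R\le8\pi C_2$. Since $c_2$ and $C_2$ do not depend on $R$, this is a contradiction. \hfill$\Box$

\begin{remark}
Part (ii) concerns linear time-invariant controllers whose probe fields couple directly to the plant. It does not cover a nonlinear controller that identifies $k$ and then adapts. Nor does it cover a measurement made through auxiliary quantum modes, which is in part a dynamic coherent controller.
\end{remark}

\section{Illustrative Example}\label{ex}
Consider the lossless oscillator (\ref{osc}) with $b/a=100$, for which $\pi^2/\mu(a/b)\approx1.647$. Theorem \ref{th2} gives the following bounds on $J_n$, rounded to three digits.

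\begin{center}
\begin{tabular}{c|c|c}
$n$&lower bound&upper bound\\\hline
1&$1.01$&$2.03$\\
2&$1.47\times10^{-2}$&$2.94\times10^{-2}$\\
3&$5.30\times10^{-4}$&$1.06\times10^{-3}$\\
4&$1.96\times10^{-5}$&$3.93\times10^{-5}$\\
5&$7.28\times10^{-7}$&$1.46\times10^{-6}$
\end{tabular}
\end{center}

Thus exactly four modes are needed to guarantee $J\le10^{-4}$ by direct coupling to the position. A suitable controller comes from (\ref{design}), with the seven optimal nodes and a small $\eta$. Its realization requires a Lyapunov equation and no rank constrained search. The same nodes serve for a lossless network of any size with one actuated variable, provided that it has no dark modes and its frequencies lie in $[a,b]$.

By Theorem \ref{th3}, every static controller for this oscillator has $J\ge\zeta_3([a,b])>0.029$, even with full actuation and arbitrary engineered losses.

\section{Conclusions}\label{concl}
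We have studied guaranteed cost cooling under constant uncertainty in a positive definite Hamiltonian. For lossless plants with one actuated variable and no dark modes, the fixed order coherent design problem reduces to Zolotarev's problem. The reduction is accurate within a factor of two at every order, and it is asymptotically exact when there are infinitely many possible frequencies. For norm bounded uncertainty, no linear coherent controller improves on exponential decay in the order. For a weakly heated oscillator with a wide frequency range, dynamic coherent controllers approach the ground state, while the cost of static controllers and of linear time-invariant feedback from white probes diverges. The exact exponent for several actuated variables remains open.

\end{document}
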